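\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcounter{remark}
\def\remark{\addtocounter{remark}1\smallskip\noindent\emph{Remark \arabic{remark}:} }
\def\bB{{\mathbf B}}
\def\bI{{\mathbf I}}
\def\bP{{\mathbf P}}
\def\bQ{{\mathbf Q}}
\def\bR{{\mathbf R}}
\def\be{{\mathbf e}}
\def\bh{{\mathbf h}}
\def\br{{\mathbf r}}
\def\bs{{\mathbf s}}
\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}
\def\bz{{\mathbf z}}
\def\bzero{{\mathbf 0}}
\def\bbs{{\bar{\mathbf s}}}
\def\hbs{{\hat{\mathbf s}}}

\begin{document}
\title{A Short Proof of the BOMP Recovery Guarantee for Small-Packet Multiple Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short packets from a few active users can be detected jointly by block
orthogonal matching pursuit (BOMP). Xie, Yin, Chen and Wang gave a coherence
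condition under which BOMP finds all active users and estimates their symbols
with bounded error. We give a short, self-contained proof of their theorem with
the same constants. Their proof, like the shorter analysis of Ben-Haim and
Eldar on which it builds, uses one estimate for the selection of users and a
separate spectral bound on an inverse Gram matrix for the error. We show that
the second tool is unnecessary. The selection estimate says that a large error
block forces a large correlation with the residual. At termination the relevant
correlations are zero, so the same estimate gives the error bound. The argument
also bounds the error of each user separately.
\end{abstract}

\begin{IEEEkeywords}
small packet, block-sparsity, compressive sensing, BOMP, block-coherence,
support recovery
\end{IEEEkeywords}

\section{Introduction}

In an uplink that carries small packets, many terminals are online but few of
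them transmit in a given frame. Xie, Yin, Chen and Wang \cite{xie} let these
users precode their packets and send them simultaneously. The base station (BS)
then faces a linear system with a block-sparse unknown, which it solves by block
orthogonal matching pursuit (BOMP) \cite{ekb}. The main guarantee for this
scheme is \cite[Theorem 1]{xie}. It has three conclusions: the active users are
identified, the estimation error is bounded, and the noise correlations obey an
explicit tail bound.

This paper proves all three by a simpler argument. It contributes the following.
\begin{enumerate}
\item \emph{One estimate for support and error:} A single lemma, proved by the
triangle inequality, is applied during the iterations and again at their end.
No pseudo-inverse, trace inequality, or eigenvalue bound for a matrix of several
blocks is needed.

\item \emph{A linear recovery condition:} Completing a square reduces the
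quadratic hypothesis of \cite{xie} to the linear condition known from
\cite{be}. The rest of the proof uses only the latter.

\item \emph{A bound for each user:} The proof controls the largest block of the
error. The total error bound of \cite{xie} follows by summation.
\end{enumerate}

The closest earlier work is that of Ben-Haim and Eldar \cite{be}. Their theorems
use one parameter for both the sparsity and the number of iterations, but their
proof adapts to the present setting, and it is the simplest earlier route known
to us. Our lemma is their comparison of correlations, and our induction for the
support is also theirs. In the scalar case both go back to \cite{det,bee}; a
recent use of the same comparison is in \cite{mmrt}. For the error, \cite{be}
turns to the block Gershgorin theorem of \cite{fv}. Other analyses of the
selection step use a pseudo-inverse \cite{fl} or, in the noiseless scalar case,
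restricted isometry constants \cite{ws}. Bounding the solution of a diagonally
dominant system through its largest entry is classical \cite{varah}, and
maximum-norm error bounds under coherence are known for the Lasso and the Dantzig
selector \cite{lounici}. Our observation is that the selection lemma of BOMP
already is such a bound, so the spectral part of the earlier proofs can be
deleted.

Sections \ref{model} and \ref{alg} fix the model and the algorithm. Section
\ref{guar} states the theorem. Section \ref{disc} compares the proofs and treats
unnormalized dictionaries, and Section \ref{concl} concludes. The complete proof
is in the appendix.

Notation: We write $[N]=\{1,\dots,N\}$. The Euclidean norm is $\|\cdot\|_2$, the
spectral norm is $\|\cdot\|$, and $(\cdot)^H$ is the conjugate transpose. A
vector $\bx\in\mathbb C^{Nd}$ consists of blocks $\bx_1,\dots,\bx_N$ of length
$d$. It is \emph{supported in} $S\subseteq[N]$ if $\bx_i=\bzero$ for all
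$i\notin S$.

\section{System Model}\label{model}

There are $N$ online users and $M$ antennas at the BS, and a frame has $T$ time
slots. User $n$ has a message $\bs_n\in\mathbb C^d$ with $d<T$, a $T\times d$
precoder $\bP_n$ with unit-norm columns, and a channel $\bh_n\in\mathbb C^M$.
With $\bB_n=(\bP_n\otimes\bh_n)/\sqrt M$ and $\bB=[\bB_1,\dots,\bB_N]$, the BS
observes
\begin{equation}\label{eq.model}
\by=\sqrt{\rho_0M}\,\bB\bs+\bz ,
\end{equation}
where $\rho_0>0$ is the signal to noise ratio and $\bz\in\mathbb C^{MT}$ is the
noise. The active users form the set $I=\{i:\bs_i\ne\bzero\}$, of size
$N_a\ge1$.

The Kronecker structure will not be used: $\bB$ may be any fixed dictionary with
blocks of size $MT\times d$. We take its columns to have unit norm, as does the
proof in \cite{xie} (see Result 1 there). Section \ref{norm} shows that the
theorem needs this convention, and gives the version for other column norms.

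\section{Algorithm For Data Recovery}\label{alg}

BOMP starts from $\Lambda_0=\emptyset$, $\bbs_0=\bzero\in\mathbb C^{Nd}$ and
$\br_0=\by$, and runs for $K\ge N_a$ iterations. Iteration $t$ has three steps.
\begin{enumerate}
\item \emph{Selection:} Choose any $\lambda_t$ that maximizes
$\|\bB_j^H\br_{t-1}\|_2$ over $j\in[N]$, and set
$\Lambda_t=\Lambda_{t-1}\cup\{\lambda_t\}$.

\item \emph{Least squares:} Let $\bbs_t\in\mathbb C^{Nd}$ minimize
$\|\by-\sqrt{\rho_0M}\,\bB\bx\|_2$ over all $\bx$ supported in $\Lambda_t$.

\item \emph{Residual:} Set $\br_t=\by-\sqrt{\rho_0M}\,\bB\bbs_t$.
\end{enumerate}
The output is $\hbs=\bbs_K$. A least squares residual is orthogonal to the
columns used in the fit, so
\begin{equation}\label{eq.orth}
\bB_j^H\br_t=\bzero\qquad\text{for all } j\in\Lambda_t .
\end{equation}
In \cite{xie}, a selected block is replaced by zero in later selection steps. By
\eqref{eq.orth}, this changes none of the correlations.

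\section{Data Recovery Guarantees}\label{guar}

Following \cite{ekb}, the block-coherence is
$\mu_\bB=\frac1d\max_{i\ne j}\|\bB_i^H\bB_j\|$. The sub-coherence $\nu$ is the
largest modulus of an inner product between two different columns of one block,
with $\nu=0$ if $d=1$. We abbreviate
\begin{equation}\label{eq.abm}
\alpha=1-(d-1)\nu,\qquad \beta=1+(d-1)\nu,\qquad \mu=d\mu_\bB ,
\end{equation}
and put
\[
s_l=\min_{i\in I}\|\bs_i\|_2,\qquad \tau=\max_{j\in[N]}\|\bB_j^H\bz\|_2 .
\]

\begin{theorem}[{\cite[Theorem 1]{xie}}]\label{th.1}
In the model \eqref{eq.model}, let $\alpha-(K-1)\mu>0$ and
\begin{equation}\label{eq.cond}
\begin{split}
\rho_0M\alpha^2s_l^2
&>\tau^2+\rho_0M\mu\{2(N_a-1)\beta+N_a^2\mu\}s_l^2\\
&\quad+2\sqrt{\rho_0M}\,\tau\{(2N_a-1)\mu+\beta\}s_l .
\end{split}
\end{equation}
Then BOMP identifies the support, in that $\Lambda_{N_a}=I\subseteq\Lambda_K$,
and its output satisfies
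\begin{equation}\label{eq.err}
\|\hbs-\bs\|_2^2\le\frac{K\tau^2}{[\alpha-(K-1)\mu]^2\rho_0M}.
\end{equation}
Separately, if $\bz\sim\mathcal{CN}(\bzero,\bI_{MT})$, then for every $j\in[N]$
and $\tilde\tau\ge0$,
\begin{equation}\label{eq.tail}
P\{\|\bB_j^H\bz\|_2\le\tilde\tau\}\ge
1-e^{-\varsigma^2}\sum_{k=0}^{d-1}\frac{(\varsigma^2)^k}{k!},
\qquad \varsigma=\tilde\tau/\sqrt\beta .
\end{equation}
\end{theorem}

\remark The proof gives more than the statement. The restriction
$K\le\lfloor MT/d\rfloor$ made in \cite{xie} is not used. Condition
\eqref{eq.cond} can be replaced by its consequence
\begin{equation}\label{eq.lin}
\sqrt{\rho_0M}\,[\alpha-(2N_a-1)\mu]\,s_l>2\tau ,
\end{equation}
and \eqref{eq.err} is deduced from the bound for individual users
\begin{equation}\label{eq.user}
\max_{i\in[N]}\|\hbs_i-\bs_i\|_2\le
\frac{\tau}{[\alpha-(K-1)\mu]\sqrt{\rho_0M}} .
\end{equation}

\remark Condition \eqref{eq.lin} is the condition of \cite{be}, with $N_a$ as
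the sparsity and $\tau$ as the noise level. In \cite[Remark 2]{xie}, condition
\eqref{eq.cond} is described as the milder one after a cross term is dropped.
With that term kept, the implication runs from \eqref{eq.cond} to
\eqref{eq.lin}. For instance, when $\mu=\nu=0$, they require
$\sqrt{\rho_0M}\,s_l$ to exceed $(1+\sqrt2)\tau$ and $2\tau$, respectively.

\section{Discussions}\label{disc}

\subsection{Comparison With Earlier Proofs}

All three proofs in Table \ref{tab} use the eigenvalue range of a single block
and an induction over the iterations. The earlier ones must also show that the
Gram matrix of all selected blocks is invertible, bound the spectral norm of its
inverse, and express the error through it. The block Gershgorin theorem can be
avoided there by a direct argument, as in \cite[Lemma 1]{lwc}, but the spectral
bound then remains a second lemma with a proof of its own.

Here these steps are replaced by inserting \eqref{eq.orth} into the lemma
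already used for selection. Nothing is lost in the constant. The noise level
$\tau$ is a maximum over blocks, so every proof passes at some point from a
maximum to a sum of $K$ squares. The earlier proofs do this for the noise, and
then need a spectral norm. We do it for the error, in the last line.

\begin{table}[ht]
\caption{Tools Used For The Support And The Error Bound}\label{tab}
\centering
\begin{tabular}{p{2.6cm}p{4.1cm}p{4.1cm}p{3.2cm}}\hline
 & Xie \emph{et al.} \cite{xie} & Ben-Haim and Eldar \cite{be} & This paper\\\hline
Selection & Trace expansion and a singular value inequality
 & Triangle inequality & Triangle inequality (Lemma \ref{lem})\\
Inverse Gram matrix & Bound quoted from \cite{be}
 & Block Gershgorin theorem \cite{fv} & Not used\\
Error bound & Pseudo-inverse and the bound above
 & Pseudo-inverse and the bound above & Lemma \ref{lem} again\\\hline
\end{tabular}
\end{table}

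\subsection{Dictionary Normalization}\label{norm}

Under fading, the columns of $\bB_n$ have squared norm $g_n=\|\bh_n\|_2^2/M$,
which equals one only on average. With the constants \eqref{eq.abm}, the theorem
can fail for such a dictionary. Take $M=d=K=1$, $T=2$, $N=3$,
$\bP_1=\bP_2=(1,0)^T$, $\bP_3=(0,1)^T$, channels $\frac12,1,1$, $I=\{1\}$ and
$\bz=\bzero$. Then $\mu=\frac12$ and \eqref{eq.cond} reduces to $1>\frac14$.
However, user 2 has twice the correlation of user 1 and is selected.

Our proof uses the normalization only to place the eigenvalues of each
$\bB_j^H\bB_j$ in $[\alpha,\beta]$. For general gains, \eqref{eq.block} below
holds with $g_j\|\bx\|_2^2$ in place of $\|\bx\|_2^2$ on the left. Hence Theorem
\ref{th.1} and Remark 1 hold for every channel realization, with the same proof,
if we set
\[
\alpha=\min_n g_n-(d-1)\nu,\qquad \beta=\max_n g_n+(d-1)\nu .
\]

\section{Conclusion}\label{concl}

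We proved the BOMP guarantee of \cite{xie} by following the largest block of the
estimation error. While an active user is missing, this block is large, and it
forces a correct selection. Once all active users have been selected, the
residual is orthogonal to every dictionary block on which an error can occur,
and the same inequality forces the error to be small.

\appendices
\section{Proof of Theorem \ref{th.1}}

For $\bx=(x_1,\dots,x_d)^T\in\mathbb C^d$, expanding the square gives
\begin{equation}\label{eq.block}
\bigl|\,\|\bB_j\bx\|_2^2-\|\bx\|_2^2\,\bigr|
\le\nu\sum_{p\ne q}|x_p||x_q|\le(d-1)\nu\|\bx\|_2^2 .
\end{equation}
Thus the eigenvalues of the Hermitian matrix $\bB_j^H\bB_j$ lie in
$[\alpha,\beta]$.

\begin{lemma}\label{lem}
Let $\br=\bB\be+\bz$, where $\be$ is supported in a nonempty set $S$ with
$|S|\le n$, and let $E=\max_i\|\be_i\|_2$. Then
\begin{align}
\max_{j\in S}\|\bB_j^H\br\|_2&\ge[\alpha-(n-1)\mu]E-\tau, \label{eq.in}\\
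\|\bB_j^H\br\|_2&\le n\mu E+\tau\qquad\text{for } j\notin S. \label{eq.out}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem}]
In the expansion
\[
\bB_j^H\br=\sum_{i\in S}\bB_j^H\bB_i\be_i+\bB_j^H\bz ,
\]
each term with $i\ne j$ has norm at most $\mu E$, and the noise term has norm at
most $\tau$. This gives \eqref{eq.out}. For \eqref{eq.in}, choose $j\in S$ with
$\|\be_j\|_2=E$. The term $i=j$ then has norm at least $\alpha E$, and the sum
has at most $n-1$ other terms.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th.1}]
Absorbing the factor $\sqrt{\rho_0M}$ into $\bs$ and the estimates $\bbs_t$, we
may assume $\rho_0M=1$. Then $\br_t=\bB(\bs-\bbs_t)+\bz$, so Lemma \ref{lem}
applies to $\br_t$ with $\be=\bs-\bbs_t$.

\emph{1) The hypothesis.} Put $a=\alpha s_l$, $u=(N_a-1)\mu s_l+\tau$ and
$v=N_a\mu s_l+\tau$. We have $a>0$, because $\alpha>(K-1)\mu\ge0$. The right
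side of \eqref{eq.cond} equals $v^2+2\beta s_lu+2(N_a-1)\mu\tau s_l$. Using
$\beta s_l\ge a$ and then $v^2\ge2av-a^2$, we get
\[
a^2>v^2+2au\ge2a(u+v)-a^2 .
\]
Hence $a>u+v$, which is \eqref{eq.lin}.

\emph{2) The support.} Suppose that $\Lambda_t$ is a proper subset of $I$, as is
the case for $t=0$. Then $\be=\bs-\bbs_t$ is supported in $I$ and agrees with
$\bs$ on $I\setminus\Lambda_t$, so $E\ge s_l$. Take $S=I$ and $n=N_a$ in Lemma
\ref{lem}. The right side of \eqref{eq.in} exceeds the nonnegative right side of
\eqref{eq.out} by
\[
[\alpha-(2N_a-1)\mu]E-2\tau ,
\]
which is positive by \eqref{eq.lin}. The largest correlation is therefore
positive and is attained only in $I$. By \eqref{eq.orth} it is not attained in
$\Lambda_t$, so $\lambda_{t+1}\in I\setminus\Lambda_t$. By induction,
$\Lambda_{N_a}=I$.

\emph{3) The error.} Since $I\subseteq\Lambda_K$, the vector $\be=\bs-\hbs$ is
supported in $\Lambda_K$. Take $S=\Lambda_K$ and $n=K$ in Lemma \ref{lem}. By
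\eqref{eq.orth} the left side of \eqref{eq.in} is zero, so
\[
[\alpha-(K-1)\mu]E\le\tau .
\]
This is \eqref{eq.user}, and $\|\be\|_2^2\le KE^2$ gives \eqref{eq.err}.

\emph{4) The noise.} Write $\bB_j=\bQ\bR$, where $\bQ$ has $d$ orthonormal
columns. Then $\|\bR\|^2=\|\bB_j^H\bB_j\|\le\beta$, so
$\|\bB_j^H\bz\|_2^2\le\beta\|\bQ^H\bz\|_2^2$. As
$\bQ^H\bz\sim\mathcal{CN}(\bzero,\bI_d)$, its squared norm is a sum of $d$
independent exponential variables of mean one. This sum is distributed as the
$d$-th arrival time of a Poisson process of rate one, which exceeds
$\varsigma^2$ exactly when $[0,\varsigma^2]$ contains fewer than $d$ arrivals.
Therefore
\[
P\{\|\bB_j^H\bz\|_2>\tilde\tau\}\le P\{\|\bQ^H\bz\|_2^2>\varsigma^2\}
=e^{-\varsigma^2}\sum_{k=0}^{d-1}\frac{(\varsigma^2)^k}{k!},
\]
which is \eqref{eq.tail}.
\end{IEEEproof}

\end{document}
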